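\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{Assumption}[thm]{Assumption}
\newtheorem{Lemma}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{trace}
\allowdisplaybreaks

\title{\LARGE\bf An Iterative Method with Finite Termination for Nonconvex Quadratically Constrained Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative rank minimization (IRM) treats a nonconvex quadratically constrained quadratic program (QCQP) through a sequence of semidefinite programs (SDPs). The available guarantees for such methods reach a solution only in the limit. This paper gives a variant that stops at an exact local minimizer and certifies it. For $n$ variables and $m$ constraints, an iteration solves at most three SDPs, each with at most $2m+1$ semidefinite blocks of order $n+1$. If the feasible set is bounded and the active gradients are independent, then for almost every objective the method stops from every feasible starting point. The number of iterations is bounded by an explicit polynomial in two condition numbers and involves no tolerance. The main tool is a local relaxation that is exact near every point satisfying the strong second order sufficient condition. A covering variant needs no starting point and stops at an exact global minimizer. Two examples show that the convergence claims made for the original IRM iteration fail as stated.
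\end{abstract}
\begin{IEEEkeywords}
Quadratically Constrained Quadratic Programming; Semidefinite Programming; Rank Minimization; Finite Termination
\end{IEEEkeywords}

\section{INTRODUCTION}
Nonconvex quadratically constrained quadratic programs (QCQPs) model problems in signal processing~\cite{luo}, power networks~\cite{lavaei} and optimal control~\cite{sundai}. After lifting, a QCQP is a semidefinite program (SDP) with a rank one constraint. One may drop this constraint to obtain a bound, or enforce it gradually to obtain a feasible point.

The bound can be strengthened by multiplying constraints~\cite{sherali,lovasz} or by the moment hierarchy~\cite{lasserre}. Under an Archimedean condition the hierarchy is generically exact at a finite order~\cite{nie}, but this order, and with it the size of the SDP, depends on the instance; see Huang~\cite{huang} for an explicit bound. Relaxations of fixed size remain exact near suitable exact instances~\cite{cifuentes}. Cartis and Zhu~\cite{cartis} prove exactness for a polynomial on a small ball around a nonstationary point, without further constraints. Ahmadi and Zhang~\cite{azcubic} find local minimizers of unconstrained cubics by SDPs. Relaxations of fixed size can also be combined with subdivision~\cite{disjunctive}, and for linear constraints a finite branching scheme is known~\cite{burer}.

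In the second direction, Sun and Dai~\cite{sundai} proposed the iterative rank minimization (IRM) method. Their main result, Propositions 2 and 3, asserts that its rank residual tends to zero linearly and that its iterates converge to a local optimum. Both assertions fail as stated (\S V). A related penalty scheme is analyzed in~\cite{sundai19}. The closest general guarantees that we know are those of Madani et al. Under the linear independence constraint qualification (LICQ), a penalized relaxation centered at a feasible or nearly feasible point has a rank one solution~\cite{madani}, and a sequence of such relaxations converges to a Karush--Kuhn--Tucker (KKT) point~\cite{parabolic}. That point may be a saddle, and in general it is never reached. Methods of nonlinear programming can avoid saddles~\cite{ge,lu}. For strict saddle functions on a manifold, their cost can depend on the tolerance $\epsilon$ as mildly as $\log\log(1/\epsilon)$~\cite{goyens}, but the output is still approximate.

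This paper replaces convergence in the limit by finite termination. The main result, Theorem~\ref{thm:main}, states that a modified IRM method returns an exact strict local minimizer after at most
\[
11\,w^6/\theta^3
\]
iterations. Here $w$ is a penalty weight determined by the LICQ constant, and $\theta$ measures nondegeneracy and is positive for almost every objective. The last SDP proves that the output is optimal on an explicit ball. To our knowledge, this is the first such result for general QCQPs with SDPs of polynomial size. The new ingredient is Theorem~\ref{thm:exact}, an exactness theorem that applies to nonglobal minimizers and needs neither a constraint qualification nor strict complementarity.

As in~\cite{sundai,madani,parabolic}, the convex subproblems are taken to be solved exactly. The bound counts SDPs and not bit operations. The condition numbers can be exponentially large, which is consistent with the hardness of local minimization~\cite{azhard}.

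The problem and the assumptions are stated in \S II. The local relaxation, the algorithm and its convergence are treated in \S III. The starting point is dispensed with in \S IV. Examples follow in \S V and conclusions in \S VI.

\section{Problem Formulation}
Let $c_j(x)=x^TQ_jx+b_j^Tx+\gamma_j$, $j=0,\ldots,m$, with $x\in\R^n$ and $Q_j$ symmetric, and write $f=c_0$. Given a partition $\cE\cup\cI$ of $\{1,\ldots,m\}$, the problem is
\begin{equation}\label{eq:qcqp}
\begin{aligned}
\min\ &f(x)\\
\text{s.t. }&c_j(x)=0\ (j\in\cE),\quad c_j(x)\le0\ (j\in\cI).
\end{aligned}
\end{equation}
Its feasible set $\cF$ is assumed nonempty and bounded. Norms are Euclidean or spectral, $\B(a,\Delta)$ is a closed ball, and unmarked sums run over $j=1,\ldots,m$. By scaling the variable and the functions, we arrange that $\cF\subseteq\B(0,1)$ and that, for $\|x\|\le2$,
\begin{equation}\label{eq:scale}
\begin{gathered}
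\|Q_0\|\le1,\qquad\|\nabla f(x)\|\le1,\\
\textstyle\sum\|Q_j\|^2\le1,\qquad\sum\|\nabla c_j(x)\|^2\le1.
\end{gathered}
\end{equation}
The matrix $J_S(x)$ has rows $\nabla c_j(x)^T$, $j\in S$, so that $\|J_S(x)-J_S(y)\|\le2\|x-y\|$. For $x\in\cF$ put $A(x,t)=\{j\ge1:c_j(x)\ge-t\}$ and $A(x)=A(x,0)$.

A pair $(x,\lambda)$ is \emph{admissible} if $x\in\cF$, and $\lambda_j\ge0$ and $\lambda_jc_j(x)=0$ for $j\in\cI$. With such a pair we associate
\[
\textstyle v=\nabla f(x)+\sum\lambda_j\nabla c_j(x),\qquad H=Q_0+\sum\lambda_jQ_j.
\]
Expanding the Lagrangian gives, for every $d$,
\begin{equation}\label{eq:expand}
\textstyle f(x+d)-f(x)=v^Td+d^THd-\sum\lambda_jc_j(x+d).
\end{equation}
A \emph{KKT pair} is an admissible pair with $v=0$. It is a \emph{saddle} if $u^THu<0$ for some $u\in\ker J_{A(x)}(x)$. It is \emph{strong} if $H$ is positive definite on $\ker J_{S_+}(x)$, where $S_+=\cE\cup\{j\in\cI:\lambda_j>0\}$. This is the strong second order sufficient condition~\cite{robinson}. It makes $x$ a strict local minimizer, which we call a \emph{strong minimizer}. At a local minimizer satisfying LICQ there is a unique KKT multiplier, and the pair is not a saddle~\cite{bertsekas}.

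The next two assumptions are used only where stated.

\begin{Assumption}\label{as:licq}
$J_{A(x)}(x)$ has full row rank for all $x\in\cF$.
\end{Assumption}

\begin{Assumption}\label{as:nd}
Every KKT pair is a saddle or is strong.
\end{Assumption}

Under Assumption~\ref{as:licq}, compactness gives $\sigma\in(0,1]$ with
\begin{equation}\label{eq:sigma}
\|J_{A(x,\sigma)}(x)^T\nu\|\ge\sigma\|\nu\|\quad\text{for all }x\in\cF\text{ and all }\nu.
\end{equation}
Any smaller positive $\sigma$ also works. Every admissible pair then satisfies
\begin{equation}\label{eq:mult}
\|\lambda\|\le(1+\|v\|)/\sigma,\qquad\|H\|\le(2+\|v\|)/\sigma.
\end{equation}

To quantify Assumption~\ref{as:nd}, we adapt the strict saddle property of~\cite{ge} to inequalities. Call $\theta\in(0,1]$ a \emph{modulus} if every admissible pair with $\|v\|\le\theta$ satisfies one of the following:
\begin{enumerate}
\item[(a)] $u^THu\le-\theta$ for some unit vector $u\in\ker J_{A(x,\theta)}(x)$;
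\item[(b)] $d^THd\ge\theta\|d\|^2$ for all $d\in\ker J_S(x)$, where $S=\cE\cup\{j\in\cI:\lambda_j\ge\theta\}$.
\end{enumerate}
Part (i) below is a classical argument~\cite{spingarn}. Part (iii) shows that a small modulus is forced only near degenerate data.

\begin{prop}\label{prop:generic}
Let Assumption~\ref{as:licq} hold.
\begin{enumerate}
\item[(i)] For fixed constraints and fixed $Q_0$, Assumption~\ref{as:nd} holds for Lebesgue almost every $b_0$.
\item[(ii)] Under Assumption~\ref{as:nd}, a modulus exists.
\item[(iii)] If $\theta\in(0,1]$ is not a modulus, then Assumption~\ref{as:nd} can be made to fail by changing each of $Q_0$, $b_0$ and the $\gamma_j$ by at most $3(1+\sqrt m)\theta$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) For $A\supseteq\cE$, let $M_A$ be the manifold of points at which $c_j=0$ for $j\in A$ and $J_A$ has full row rank. Define $\Phi_A(x,\lambda)=-2Q_0x-J_A(x)^T\lambda$ on the $n$-dimensional manifold $M_A\times\R^A$. By Sard's theorem, almost every $b_0$ is a regular value of every $\Phi_A$ and avoids the images of the hypersurfaces $\lambda_j=0$. A KKT pair with active set $A$ solves $\Phi_A=b_0$. Hence $S_+=A$, and the derivative $(d,\nu)\mapsto-2Hd-J_A^T\nu$ is injective on $\ker J_A\times\R^A$. The form $H$ is therefore nonsingular on $\ker J_A$, so the pair is a saddle or is strong.

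(ii) Otherwise there are admissible pairs $(x_i,\lambda_i)$ with $\|v_i\|\le1/i$ that violate (a) and (b) for $\theta=1/i$. By \eqref{eq:mult}, a subsequence converges to a KKT pair $(x,\lambda)$. Suppose it is a saddle with unit direction $u$. By LICQ there are unit vectors $u_i\in\ker J_{A(x)}(x_i)$ tending to $u$. Since $A(x_i,1/i)\subseteq A(x)$ for large $i$, (a) holds eventually, a contradiction. Suppose it is strong. For large $i$ the set $S$ in (b) contains $S_+$, so there are unit vectors $d_i\in\ker J_{S_+}(x_i)$ with $d_i^TH_id_i<1/i$. A limit point of the $d_i$ contradicts positive definiteness.

(iii) Take a pair with $\|v\|\le\theta$ that violates (a) and (b). Let $\beta<\theta$ be the least eigenvalue of the form $H$ on $\ker J_S(x)$, and let $t=\min(\theta,-\beta)$, so $|t|\le\theta$. Then $H+tI$ is positive semidefinite on $\ker J_{A(x,\theta)}(x)$ and is not positive definite on $\ker J_S(x)$. Shift the $\gamma_j$ by at most $\theta$ so that $A(x,\theta)$ becomes the active set. Set the multipliers outside $S$ to zero, which moves $\lambda$ by at most $\sqrt m\,\theta$. Change $Q_0$ by at most $(1+\sqrt m)\theta$ so that the new pair has matrix $H+tI$. Finally, change $b_0$ by at most $3(1+\sqrt m)\theta$ so that it is a KKT pair. It is neither a saddle nor strong.
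\end{proof}

\section{A Finite Iterative Approach for Nonconvex QCQPs}
\subsection{A Local Lower Bound and Its Exactness}
Write $\tilde x=(1,x^T)^T$, with coordinates indexed from $0$, and let $e_0$ be the first unit vector. Let $C_j$ be the symmetric matrix with $c_j(x)=\tilde x^TC_j\tilde x$, and put $s_j=-\ip{C_j}{X}$. The usual SDP relaxation minimizes $\ip{C_0}{X}$ over
\[
\cX=\{X\succeq0:X_{00}=1,\ s_j=0\ (j\in\cE),\ s_j\ge0\ (j\in\cI)\}.
\]
Its rank one members are the matrices $\tilde x\tilde x^T$ with $x\in\cF$. Define
\[
V_a=[-a,\ I_n]^T,\qquad r_a(X)=\tr(V_a^TXV_a).
\]
The columns of $V_a$ span $\tilde a^\perp$, so $r_a$ is a trace version of the rank residual of~\cite{sundai}. For $X\in\cX$ it vanishes only if $X=\tilde a\tilde a^T$. Since $\|V_ay\|\ge\|y\|$, it bounds the second largest eigenvalue of $X$. Also $r_a(\tilde x\tilde x^T)=\|x-a\|^2$.

Taylor's formula at a point $z$ gives, for any symmetric $Y$,
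\begin{equation}\label{eq:taylor}
\begin{aligned}
\ip{C_j}{Y}={}&c_j(z)Y_{00}+\nabla c_j(z)^TV_z^TYe_0\\
&+\ip{Q_j}{V_z^TYV_z}.
\end{aligned}
\end{equation}
For a KKT pair $(z,\lambda)$ and $X\in\cX$, it follows that
\begin{equation}\label{eq:lag}
\textstyle\ip{C_0}{X}=f(z)+\ip{H}{V_z^TXV_z}+\sum\lambda_js_j.
\end{equation}
This gives a standard fact, valid for any QCQP: if $H\succ0$, then $\tilde z\tilde z^T$ is the unique solution of the SDP relaxation.

Adding the trust region $r_a(X)\le\Delta^2$ never makes the relaxation exact at a nonglobal minimizer $z$ with $\|z-a\|<\Delta$. Indeed, one can mix $\tilde z\tilde z^T$ with a small multiple of the lift of a global minimizer. We therefore add products of constraints, in the manner of~\cite{sherali,lovasz,lasserre}, with one linear form for each constraint. Put $g_j=\nabla c_j(a)$ and $\beta_j=\Delta\|g_j\|$. The relaxation $R(a,\Delta)$ has symmetric variables $X,Y_1,\ldots,Y_m$ and reads
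\begin{equation}\label{eq:R}
\begin{aligned}
\min\ &\ip{C_0}{X}\\
\text{s.t. }&X\in\cX,\quad r_a(X)\le\Delta^2,\\
&-\beta_jX\preceq Y_j\preceq\beta_jX,\quad Y_je_0=XV_ag_j,\\
&|\ip{C_j}{Y_j}|\le\beta_js_j,\qquad j=1,\ldots,m.
\end{aligned}
\end{equation}
Its feasible set is compact. Every $x\in\cF\cap\B(a,\Delta)$ gives the feasible point
\begin{equation}\label{eq:lift}
X=\tilde x\tilde x^T,\qquad Y_j=\big(g_j^T(x-a)\big)\,\tilde x\tilde x^T.
\end{equation}
Hence the value of \eqref{eq:R} is a lower bound for $f$ on $\cF\cap\B(a,\Delta)$.

The next lemma shows that the $Y_j$ control $X$ in the directions normal to the constraints at every nearby point $z$, although $z$ does not occur in \eqref{eq:R}.

\begin{Lemma}\label{lem:normal}
Let $z\in\cF$, $S\subseteq A(z)$ and $\max(\Delta,\|a-z\|)\le\varepsilon\le1$. For a feasible point of $R(a,\Delta)$, put $D=V_z^TXV_z$ and $\tau=\tr D$. Then
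\[
\textstyle\ip{J_S(z)^TJ_S(z)}{D}\le2\varepsilon\sum_{j\in S}s_j+4\varepsilon\tau.
\]
\end{Lemma}
\begin{proof}
Fix $j\in S$ and drop the index. Put $\bar g=\nabla c(z)$, $h=V_z^TXe_0$ and $W=V_z^TYV_z$. Formula \eqref{eq:taylor} for $X$ gives $-s=\bar g^Th+\ip QD$, so
\[
|\bar g^Th|\le s+\|Q\|\tau.
\]
Evaluating $-\beta D\preceq W\preceq\beta D$ on an orthonormal eigenbasis of $Q$ gives $|\ip QW|\le\beta\|Q\|\tau$. Since $V_a=V_z+e_0(z-a)^T$, the equation $Ye_0=XV_ag$ implies
\[
V_z^TYe_0=Dg+\big(g^T(z-a)\big)h.
\]
Formula \eqref{eq:taylor} for $Y$ now yields
\begin{align*}
\bar g^TDg&=\ip CY-\ip QW-\big(g^T(z-a)\big)\bar g^Th\\
&\le2\varepsilon\|g\|(s+\|Q\|\tau).
\end{align*}
As $\|\bar g-g\|\le2\varepsilon\|Q\|$ and $\|D\|\le\tau$, we obtain
\[
\bar g^TD\bar g\le2\varepsilon\|g\|s+2\varepsilon(\|g\|+\|\bar g\|)\|Q\|\tau.
\]
Sum over $S$, and use \eqref{eq:scale} and the Cauchy--Schwarz inequality.
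\end{proof}

By Finsler's lemma, as in the theory of augmented Lagrangians~\cite{bertsekas}, every strong pair $(z,\lambda)$ admits a set $S\subseteq A(z)$, namely $S_+$, and numbers $\rho\ge\mu>0$ such that
\begin{equation}\label{eq:finsler}
\begin{gathered}
H+\rho J_S(z)^TJ_S(z)\succeq\mu I,\\
\lambda_j\ge\mu\quad(j\in S\cap\cI).
\end{gathered}
\end{equation}

\begin{thm}\label{thm:exact}
Let a KKT pair $(z,\lambda)$ satisfy \eqref{eq:finsler} for some $S\subseteq A(z)$ and $\rho\ge\mu>0$. If $\max(\Delta,\|a-z\|)\le\mu/(8\rho)$, then every feasible point of $R(a,\Delta)$ satisfies
\begin{equation}\label{eq:sharp}
\ip{C_0}{X}\ge f(z)+\tfrac\mu2\,r_z(X).
\end{equation}
If also $\|a-z\|\le\Delta$, every optimal solution has $X=\tilde z\tilde z^T$.
\end{thm}
\begin{proof}
Put $s=\sum_{j\in S}s_j\ge0$. We have $\sum\lambda_js_j\ge\mu s$, because $s_j=0$ on $\cE$. By \eqref{eq:lag}, \eqref{eq:finsler} and Lemma~\ref{lem:normal} with $\varepsilon=\mu/(8\rho)$,
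\[
\ip{C_0}{X}-f(z)\ge\mu\tau-\rho(2\varepsilon s+4\varepsilon\tau)+\mu s\ge\tfrac\mu2\tau.
\]
If $\|a-z\|\le\Delta$, the lift \eqref{eq:lift} of $z$ is feasible with value $f(z)$. An optimal $X$ must then have $r_z(X)=0$.
\end{proof}

When $\|a-z\|\le\Delta$, \eqref{eq:sharp} also shows that a feasible point within $\epsilon$ of the optimal value has $r_z(X)\le2\epsilon/\mu$. Under LICQ, this kind of exactness characterizes strong pairs.

\begin{prop}\label{prop:converse}
Let $(z,\lambda)$ be a KKT pair at which LICQ holds. Suppose that $\|a-z\|<\Delta$ and that \eqref{eq:sharp} holds on the feasible set of $R(a,\Delta)$ for some $\mu>0$. Then the pair is strong.
\end{prop}
\begin{proof}
Let $d\in\ker J_{S_+}(z)$, $\alpha_j=\nabla c_j(z)^Td$ and $M>0$. By the inverse function theorem, there is a smooth curve with $x(0)=z$ and $x'(0)=d$ such that
\[
c_j(x(t))=\begin{cases}0,&j\in S_+,\\ \alpha_jt-Mt^2,&j\in A(z)\setminus S_+.\end{cases}
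\]
Average the lifts \eqref{eq:lift} of $x(t)$ and $x(-t)$. For small $t$, each lift satisfies all constraints of \eqref{eq:R}, except possibly those involving $s_j$ with $j\in A(z)\setminus S_+$. For these $j$ the average has $s_j=Mt^2$ and
\[
\ip{C_j}{Y_j}=t^2\big(\alpha_jg_j^Td-Mg_j^T(z-a)\big)+O(t^3).
\]
If $g_j=0$, then $Y_j=0$. Otherwise $|g_j^T(z-a)|<\beta_j$. So for a large fixed $M$, the average is feasible for all small $t$. By \eqref{eq:expand}, its value is $f(z)+t^2d^THd+O(t^3)$, while $r_z=t^2\|d\|^2+O(t^3)$. Thus $d^THd\ge\mu\|d\|^2/2$.
\end{proof}

\subsection{Rank Minimization with an Exact Stopping Test}
For the rest of \S III, Assumption~\ref{as:licq} holds and the weight satisfies $w\ge8/\sigma$. After decreasing $\sigma$, we may take $\sigma=8/w$.

Iteration $k$ begins with the penalized relaxation of~\cite{madani},
\begin{equation}\label{eq:pen}
\min_{X\in\cX}\ \ip{C_0}{X}+w\,r_{x_{k-1}}(X).
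\end{equation}
The following lemma and its proof are essentially from~\cite{madani,parabolic}. They are included to fix the constants.

\begin{Lemma}\label{lem:pen}
If $x_{k-1}\in\cF$, then \eqref{eq:pen} has a unique solution $\tilde p_k\tilde p_k^T$. There is an admissible pair $(p_k,\lambda_k)$ with $v_k=2w(x_{k-1}-p_k)$, and
\[
\|H_k\|\le\frac4\sigma=\frac w2,\qquad f(p_k)\le f(x_{k-1})-\frac{\|v_k\|^2}{4w}.
\]
\end{Lemma}
\begin{proof}
Let $p_k$ minimize $f(x)+w\|x-x_{k-1}\|^2$ on $\cF$, with multiplier $\lambda_k$. Stationarity gives the formula for $v_k$. Moreover,
\[
w\|p_k-x_{k-1}\|^2\le f(x_{k-1})-f(p_k)\le\|p_k-x_{k-1}\|.
\]
This gives the decrease and $\|v_k\|\le2$, so \eqref{eq:mult} bounds $H_k$. Then $H_k+wI\succ0$, and the fact following \eqref{eq:lag} applies to the penalized QCQP.
\end{proof}

To leave saddles we follow negative curvature while holding the nearly active constraints fixed; compare~\cite{lu} for linear constraints. Set
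\[
\delta_k=k^{-1/3},\qquad A_k=A(p_k,2\delta_k).
\]
Let $\kappa_k$ be the minimum of $u^TH_ku$ over unit vectors $u\in\ker J_{A_k}(p_k)$, with $\kappa_k=+\infty$ if there are none. If $\kappa_k<0$, choose a minimizing $u$ with $v_k^Tu\le0$, put $y=p_k+\delta_ku$, and solve
\begin{equation}\label{eq:proj}
\begin{aligned}
\min\ &r_y(X)\\
\text{s.t. }&X\succeq0,\ X_{00}=1,\ \ip{C_j}{X}=c_j(p_k)\ (j\in A_k).
\end{aligned}
\end{equation}
The complete method is as follows. It does not use $\theta$.

\medskip
\noindent\framebox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm: Finite IRM}\\
\textbf{Input:} problem \eqref{eq:qcqp}, a point $x_0\in\cF$, a weight $w$\\
\textbf{Output:} a local minimizer $z$\\
\textbf{for} $k=1,2,\ldots$
\begin{enumerate}
\item Solve \eqref{eq:pen} to obtain $(p_k,\lambda_k)$.
\item Solve $R(p_k,\delta_k^2)$. If the solution has $X=\tilde z\tilde z^T$ with $\|z-p_k\|<\delta_k^2$, \textbf{return} $z$.
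\item Set $x_k=p_k$.
\item If $\kappa_k<0$, solve \eqref{eq:proj}. If its solution is $\tilde z\tilde z^T$ with $z\in\cF$ and $f(z)<f(p_k)$, reset $x_k=z$.
\end{enumerate}
\textbf{end for}
\end{minipage}}
\medskip

All iterates are feasible, and $f(x_k)\le f(p_k)\le f(x_{k-1})$. A returned point attains the lower bound \eqref{eq:R}, so it minimizes $f$ on $\cF\cap\B(p_k,\delta_k^2)$. It lies in the interior of that ball and is therefore a local minimizer.

\subsection{Finite Convergence of the Algorithm}
We first estimate the progress made by Step 4.

\begin{Lemma}\label{lem:curv}
If $\delta_k\le\sigma/8$ and $\kappa_k<0$, then
\[
f(x_k)-f(p_k)\le\delta_k^2\Big(\kappa_k+\frac{2\|v_k\|}\sigma+\frac{24\delta_k}{\sigma^2}\Big).
\]
\end{Lemma}
\begin{proof}
Drop the index $k$. Put $J=J_A(p)$ and $q(d)=(d^TQ_jd)_{j\in A}$. Then $\|q(d)\|\le\|d\|^2$, and the pseudoinverse satisfies $\|J^+\|\le1/\sigma$ by \eqref{eq:sigma}. On the ball of radius $\delta$ in the range of $J^T$, which is orthogonal to $u$, the map $e\mapsto-J^+q(\delta u+e)$ takes values of norm at most $2\delta^2/\sigma\le\delta$. Brouwer's theorem gives a fixed point $e$. Then $y+e$ lies in the set
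\[
\mathcal M=\{x:c_j(x)=c_j(p),\ j\in A\}.
\]

Let $z$ be a point of $\mathcal M$ nearest to $y$. We have $\|z-y\|\le2\delta^2/\sigma$ and $\|z-p\|\le2\delta$. The least singular value of $J_A(z)$ is at least $\sigma-4\delta\ge\sigma/2$. Hence $2(z-y)+J_A(z)^T\nu=0$ for a multiplier with $\|\nu\|\le8\delta^2/\sigma^2<1$. Thus $I+\sum_{j\in A}\nu_jQ_j\succ0$, and $\tilde z\tilde z^T$ is the unique solution of \eqref{eq:proj}.

For $j\notin A$ we have $c_j(z)\le c_j(p)+2\delta<0$. So $z\in\cF$ and $f(x_k)\le f(z)$. Apply \eqref{eq:expand} at $p$ with $d=\delta u+(z-y)$. The last sum vanishes, and therefore
\[
f(z)-f(p)\le\delta^2\kappa+(\|v\|+3\delta\|H\|)\|z-y\|.
\]
It remains to insert $\|H\|\le4/\sigma$.
\end{proof}

In the next two lemmas, $\theta\in(0,1]$ need not be a modulus.

\begin{Lemma}\label{lem:growth}
Let an admissible pair $(x,\lambda)$ satisfy $\|v\|\le\theta$ and (b). Then for all $d$,
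\begin{equation}\label{eq:form}
d^THd\ge\theta\|d\|^2-8\sigma^{-2}\|d\|\,\|J_S(x)d\|.
\end{equation}
If $x+d\in\cF$ and $\|d\|\le\theta\sigma^2/16$, then
\begin{equation}\label{eq:growth}
f(x+d)-f(x)\ge v^Td+\tfrac\theta2\|d\|^2.
\end{equation}
\end{Lemma}
\begin{proof}
Let $t$ be the orthogonal projection of $d$ onto $\ker J_S(x)$, so that $\|d-t\|\le\|J_S(x)d\|/\sigma$. The matrix $G=H-\theta I$ has $t^TGt\ge0$, and $\|G\|\le4/\sigma$ by \eqref{eq:mult}. The identity $d^TGd=t^TGt+(d+t)^TG(d-t)$ gives \eqref{eq:form}.

For \eqref{eq:growth}, put $s=-\sum_{j\in S}c_j(x+d)\ge0$. Expanding the constraints gives $\|J_S(x)d\|\le s+\|d\|^2$. By \eqref{eq:expand} and \eqref{eq:form},
\[
f(x+d)-f(x)-v^Td\ge(\theta-8\sigma^{-2}\|d\|)(s+\|d\|^2),
\]
and the first factor is at least $\theta/2$.
\end{proof}

Put $\eta=\theta\sigma/8=\theta/w$. Call an index $k$ \emph{contracting} if $\|v_k\|\le\eta$ and $(p_k,\lambda_k)$ satisfies (b).

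\begin{Lemma}\label{lem:contract}
Let $k$ be contracting, and suppose that the algorithm does not stop at $k$. Then $\|p_{k+1}-p_k\|\le2\|v_k\|/w$, $\|v_{k+1}\|\le\theta$, and $(p_{k+1},\lambda_{k+1})$ does not satisfy (a). If it satisfies (b), then
\begin{equation}\label{eq:contract}
\|v_{k+1}\|\le\Big(1+\frac\theta{2w}\Big)^{-1}\|v_k\|.
\end{equation}
\end{Lemma}
\begin{proof}
Omit the index $k$, use primes for $k+1$, and put $d=p'-p$. Since $S\subseteq A_k$, we have $\kappa_k>0$. Hence $x_k=p$ and $v'=-2wd$. By Lemma~\ref{lem:pen} and \eqref{eq:expand},
\[
0\ge f(p')-f(p)+w\|d\|^2\ge-\|v\|\|d\|+\tfrac w2\|d\|^2.
\]
Thus $\|d\|\le2\|v\|/w\le\theta\sigma^2/32$ and $\|v'\|\le4\eta\le\theta$.

Both multipliers are supported in $A(p,\sigma)$, and
\[
\textstyle\sum(\lambda'_j-\lambda_j)\nabla c_j(p)=v'-v-2H'd.
\]
The right side has norm at most $7\eta$. By \eqref{eq:scale} and \eqref{eq:sigma}, $\|H'-H\|\le\|\lambda'-\lambda\|\le7\theta/8$. Let $u$ be a unit vector in $\ker J_{A(p',\theta)}(p')$. Since $S\subseteq A(p)\subseteq A(p',\theta)$, we have $\|J_S(p)u\|\le2\|d\|\le\theta\sigma^2/16$. Then \eqref{eq:form} gives $u^THu\ge\theta/2$, so $u^TH'u\ge-3\theta/8$. This excludes (a).

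If (b) holds at $p'$, apply \eqref{eq:growth} at $p$ with $d$ and at $p'$ with $-d$. The sum is $0\ge v^Td+(2w+\theta)\|d\|^2$. Hence $\|d\|\le\|v\|/(2w+\theta)$, which is \eqref{eq:contract}.
\end{proof}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:licq} and~\ref{as:nd} hold, let $\theta$ be a modulus, and let $w\ge8/\sigma$. From every $x_0\in\cF$, the Finite IRM algorithm stops after at most $11w^6/\theta^3$ iterations and returns a strong, hence strict, local minimizer of \eqref{eq:qcqp}.
\end{thm}
\begin{proof}
A returned point is a local minimizer. Its KKT pair is not a saddle, so it is strong. To bound the number of iterations, let
\[
K=\Big\lceil\Big(\frac{96}{\theta\sigma^2}\Big)^3\Big\rceil=\Big\lceil\frac{27w^6}{8\theta^3}\Big\rceil,\qquad N=3K.
\]
Since $w\ge8$, we have $N\le11w^6/\theta^3$. For $k\ge K$ we have $\delta_k\le\theta\sigma^2/96$. Suppose that iteration $N$ is reached.

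\emph{Some index in $[K,2K]$ is contracting.} Let $k$ be an index in this range that is not. If $\|v_k\|>\eta$, Step 1 lowers $f$ by at least $\theta^2/(4w^3)>2/K$. Otherwise (a) holds. Then $\kappa_k\le-\theta$, because $A_k\subseteq A(p_k,\theta)$. By Lemma~\ref{lem:curv}, Step 4 lowers $f$ by at least
\[
\tfrac\theta2\delta_k^2\ge\tfrac\theta2(2K)^{-2/3}\ge\frac{\theta K^{1/3}}{4K}>\frac2K.
\]
By \eqref{eq:scale}, $f$ varies by at most $2$ on $\cF$. So this cannot happen at every index of the range.

\emph{The last ball contains a local minimizer.} Since $\theta$ is a modulus, Lemma~\ref{lem:contract} shows that all later indices up to $N$ are contracting and that \eqref{eq:contract} applies at least $K$ times. Bernoulli's inequality gives
\[
\|v_N\|\le\eta\,\frac{2w}{\theta K}=\frac6N.
\]
Put $\Delta=\delta_N^2\le\theta^2\sigma^4/96^2$, and let $z$ minimize $f$ on $\cF\cap\B(p_N,\Delta)$. By \eqref{eq:growth},
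\[
\|z-p_N\|\le\frac{2\|v_N\|}\theta\le\frac{12\delta_N}\theta\,\Delta\le\frac\Delta8.
\]
Hence $z$ is a local minimizer of \eqref{eq:qcqp}.

\emph{The relaxation recovers it.} The KKT pair at $z$ is not a saddle, so it violates (a) and satisfies (b). By \eqref{eq:form} and Young's inequality, \eqref{eq:finsler} holds with $\mu=\theta/2$ and $\rho=32/(\theta\sigma^4)$. Moreover, $\Delta\le\theta^2\sigma^4/512=\mu/(8\rho)$. By Theorem~\ref{thm:exact}, every solution of $R(p_N,\Delta)$ has $X=\tilde z\tilde z^T$. Step 2 therefore returns $z$.
\end{proof}

By Proposition~\ref{prop:generic}, the theorem covers almost every objective. For the remaining ones, the method can fail to stop only by avoiding all strong minimizers.

\begin{prop}\label{prop:all}
Let Assumption~\ref{as:licq} hold and $w\ge8/\sigma$. If the algorithm never stops, then every limit point of $(p_k,\lambda_k)$ is a KKT pair, at least one of them is not a saddle, and none of them is strong.
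\end{prop}
\begin{proof}
By Lemma~\ref{lem:pen}, $v_k\to0$. The pairs are bounded by \eqref{eq:mult}, and their limit points are KKT pairs.

If $\kappa_k\le-c<0$ for all large $k$, Lemma~\ref{lem:curv} eventually gives decreases of at least $c\delta_k^2/2$, whose sum diverges. So some convergent subsequence has $\liminf\kappa_k\ge0$. Let $(z,\lambda)$ be its limit. Along it, $A_k\subseteq A(z)$ eventually, and $\ker J_{A(z)}(p_k)\to\ker J_{A(z)}(z)$ by LICQ. Hence the limit is not a saddle.

Now suppose that some limit point $(z,\lambda)$ is strong. Its multiplier is unique. The argument for Proposition~\ref{prop:generic}(ii) therefore gives $\theta\in(0,1]$ and a neighborhood $U$ of $z$ such that (b) holds for all admissible pairs with $x\in U$ and $\|v\|\le\theta$. Put $q=(1+\theta/(2w))^{-1}$. Choose $k$ such that $\|v_k\|\le\eta$ and $U$ contains the ball of radius $2\|v_k\|/(w(1-q))$ about $p_k$. By Lemma~\ref{lem:contract} and induction, for all $i\ge k$ the point $p_i$ lies in this ball, $\|v_i\|\le q^{i-k}\|v_k\|$, and $\|p_{i+1}-p_i\|\le2\|v_i\|/w$. Thus $p_i$ converges, necessarily to $z$, and $\|p_i-z\|=O(q^i)$. For large $i$ this distance is less than $\delta_i^2=i^{-2/3}$. Theorem~\ref{thm:exact} then makes the algorithm stop, a contradiction.
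\end{proof}

\section{A Covering Variant without an Initial Point}
Deciding whether a QCQP is feasible is NP-hard, so an exponential cost must be expected if no starting point is given. At that cost, the relaxation \eqref{eq:R} gives the conclusions sought in~\cite{sundai} for every feasible bounded QCQP, with global optimality in place of local optimality.

At stage $k=1,2,\ldots$, cover $\B(0,1)$ by finitely many balls of radius $2^{-k}$ with centers in $\B(0,1)$. Solve $R(a,2^{-k})$ for each center $a$, giving infeasible problems the value $+\infty$. Let $a_k$ be a center with the least value and let $X_k$ be a corresponding optimal matrix. Stop if $X_k$ has rank one.

\begin{prop}\label{prop:global}
The second largest eigenvalue of $X_k$ is at most $4^{-k}$. The final matrix, or every limit point of $X_k$ if the method does not stop, equals $\tilde z\tilde z^T$ for a global minimizer $z$. If every global minimizer is strong, the method stops after finitely many stages.
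\end{prop}
\begin{proof}
The eigenvalue is at most $r_{a_k}(X_k)\le4^{-k}$. One of the balls contains a global minimizer, so $\ip{C_0}{X_k}\le\min_{\cF}f$. Any rank one matrix in $\cX$ with this property is the lift of a global minimizer.

Suppose that the method does not stop. The centers are bounded and $r_{a_k}(X_k)\to0$, so $X_k-\tilde a_k\tilde a_k^T\to0$. Hence limit points exist, and all of them are such rank one matrices. Take a subsequence with $a_k\to z$. If $z$ is strong, then \eqref{eq:sharp} holds for large $k$ in this subsequence, whether or not $z$ lies in the selected ball. It gives
\[
f(z)\ge\ip{C_0}{X_k}\ge f(z)+\tfrac\mu2r_z(X_k).
\]
So $X_k=\tilde z\tilde z^T$, and the method would have stopped.
\end{proof}

No constraint qualification is used here. Under Assumption~\ref{as:licq}, the last hypothesis holds for almost every $b_0$. The proof of termination needs only that the selected radii tend to zero and that the selected values are lower bounds. It therefore applies equally to best-first spatial branch and bound, when boxes are bisected along a longest edge and \eqref{eq:R} is solved on their circumscribed balls.

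\section{EXAMPLES}
Two planar examples show why the iteration of~\cite{sundai} has to be modified. That iteration treats homogeneous problems and relaxes $X=xx^T$. It starts from a solution $X_0$ of the SDP relaxation. For a fixed $w>1$, the pair $(X_k,r_k)$ minimizes $\ip{Q_0}{X}+w^kr$ subject to the relaxed constraints and $V^TXV\preceq rI$. The columns of $V$ are unit eigenvectors for the $n-1$ smallest eigenvalues of $X_{k-1}$. Below, an equality may be read as two inequalities, and the scaling \eqref{eq:scale} is not imposed.

\subsection{The Rank Residual Need Not Vanish}
Consider
\[
\min\ x_2^2\quad\text{s.t. }x_1^2+x_2^2=1,\ \ x_1x_2=0,\ \ x_2^2\ge\tfrac14.
\]
The feasible points are $(0,\pm1)$. The two active gradients span $\R^2$ there, so Assumptions~\ref{as:licq} and~\ref{as:nd} hold. The relaxed feasible matrices are $\operatorname{diag}(1-t,t)$ with $1/4\le t\le1$. Thus $X_0=\operatorname{diag}(3/4,1/4)$ and $V=(0,1)^T$. Every subproblem minimizes $(1+w^k)t$. Hence $X_k=X_0$ and $r_k=1/4$ for all $k$, contrary to Proposition 2 of~\cite{sundai}.

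\subsection{A Rank One Limit Need Not Be Stationary}
Fix any $w>1$. Put $\xi=(x_1^2-x_2^2,\,2x_1x_2)^T$ and $g=\frac{w-1}{20}(1,-\frac12)^T$, and consider
\[
\min\ g^T\xi\quad\text{s.t. }x_1^2+x_2^2=1,\ \ \xi_1\pm\xi_2\ge\tfrac12.
\]
In the relaxation, $\xi=(X_{11}-X_{22},2X_{12})^T$ ranges over the part of the unit disc where $\xi_1-|\xi_2|\ge1/2$. The matrix $X$ has rank one exactly on the unit circle. The unique relaxed solution is $\xi=(1/2,0)^T$.

Suppose that the preceding $\xi$ is a positive multiple of $\omega=(\cos\varphi,\sin\varphi)^T$. Then $V^TXV=(1-\omega^T\xi)/2$, so subproblem $k$ maximizes $(\omega-2g/w^k)^T\xi$. Its unique maximizer over the whole disc is a unit vector whose angle differs from $\varphi$ by at most $\arcsin(2\|g\|/w^k)\le\pi\|g\|/w^k$. These bounds sum to $\pi\sqrt5/40<0.2$. Both inequalities hold strictly on the arc $|\varphi|\le0.2$. By induction, these unit vectors are the iterates. Hence $r_k\to0$, and $X_k$ converges to a rank one matrix with $|\varphi|<0.2$.

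On the feasible arc $|\tan\varphi|<1/2$. The derivative of the objective along it is a positive multiple of $-\sin\varphi-\frac12\cos\varphi$, which is negative. The limit is therefore not a KKT point or a local minimizer, contrary to Proposition 3 of~\cite{sundai}. The two lines cross the circle transversally, and the KKT points lie at one end of the arc with a positive multiplier. So Assumptions~\ref{as:licq} and~\ref{as:nd} hold here too. After scaling, Theorem~\ref{thm:main} and Proposition~\ref{prop:global} apply to both examples.

\section{CONCLUSIONS}
An SDP with $2m+1$ blocks of order $n+1$ recovers any strong local minimizer of a QCQP exactly from a sufficiently small ball containing it. Used as a stopping test, it turns rank minimization into a finite method, with an explicit iteration bound under LICQ and a generic nondegeneracy condition. Combined with a covering, it gives finite termination at a global minimizer. Finite termination at minimizers that are not strong, such as nonisolated ones, is left open. Proposition~\ref{prop:converse} shows that the estimate used here does not extend to them.

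\end{document}
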